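# Steady Navier–Stokes Equations with Directional Do-Nothing Condition on Flat Outlets: Nodal Set of the Normal Velocity and Boundary Control without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional do-nothing (DDN) outflow condition contains the negative part of the normal velocity, and it has been smoothed for use in optimal control. We ask whether the control-to-state operator actually inherits this lack of smoothness. For steady flows in two and three dimensions, with flat outlets and a force that is analytic near them, we prove a dichotomy for data of any size. On each outlet, the normal velocity either vanishes identically or has only zeros of finite order, which form a set of codimension at least one. The proof rests on a strong unique continuation theorem for a single velocity component. It follows that the unregularized control-to-state operator is continuously Fréchet differentiable near every nondegenerate solution whose normal velocity vanishes identically on no outlet. For small data and one outlet, this covers all controls with nonzero flux, and we characterize the points of non-differentiability. Planar examples show that neither the flux condition nor the analyticity of the force can be dropped.

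**Keywords** Navier–Stokes equations · Directional do-nothing condition · Unique continuation · Nodal sets · Optimal boundary control

**Mathematics Subject Classification** 76D05 · 35B60 · 76D55 · 49K20

## 1 Introduction

When a flow domain is truncated, fluid may re-enter through the artificial boundary, and the classical do-nothing condition does not control the kinetic energy it brings in. The DDN condition of Bruneau and Fabrie [4] and Braack and Mucha [3] restores the energy estimate by means of a term proportional to $[v\cdot\boldsymbol n]^-$. Solvability in pipes with large data is studied in [10].

Nogueira, Silvestre and Tiago [16] consider velocity tracking by boundary control for this model, with a Stokes reference flow that depends on the control. In order to differentiate the control-to-state operator, they replace $[\,\cdot\,]^-$ by a smooth function, as in [15]. Our question is whether this replacement is needed.

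The answer depends on the set where $v\cdot\boldsymbol n=0$. For the equation $-\Delta y+\max(0,y)=u$, Christof, Clason, Meyer and Walther [5, Corollary 2.3] showed that the solution operator is Gâteaux differentiable exactly when $\{y=0\}$ is a null set. There the control is distributed and can produce large zero sets. Here it acts away from the outlet, so one may hope to exclude such sets by unique continuation.

The results known to us do not apply. Unique continuation for the Stokes system [8, 13, 17], including its use for Robin conditions [2], requires the whole velocity to vanish. The theorems for the half-Laplacian in [9, 18] are scalar, and there the vanishing of the trace controls all the Cauchy data. In our problem the tangential velocity is unconstrained, and nontrivial flows with zero normal velocity and zero traction exist. We must therefore propagate the vanishing of one component of a solution that is neither small nor known to be analytic, while convection couples this component to the others.

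We do so by estimating the Taylor remainders of the solution, uniformly in their order. Several ingredients are classical: power weights and the subtraction of Taylor polynomials [11], the Mellin transform [12], and a choice of exponents modelled on Pólya peaks [7]. To our knowledge, their combination and the resulting theorem are new.

## 2 Statement of the Problem, Plan of the Paper and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $\boldsymbol n$. As in [16], its boundary is split into two nonempty open parts $\Gamma_D$ and $\Gamma_N$. Put
$$T_D=H^{1/2}_{00}(\Gamma_D)^n,\qquad V=\{u\in H^1(\Omega)^n:\ \operatorname{div}u=0,\ u|_{\Gamma_D}=0\}.$$
For $g\in T_D$, the reference flow $v_r=\mathcal Rg$ solves the unforced Stokes equations with $v_r=g$ on $\Gamma_D$ and $\nu\partial_{\boldsymbol n}v_r-p_r\boldsymbol n=0$ on $\Gamma_N$. The operator $\mathcal R:T_D\to H^1(\Omega)^n$ is linear and bounded [16, Lemma 4.1]. The state equations are
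$$\begin{cases}-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\quad\operatorname{div}v=0&\text{in }\Omega,\\ v=g&\text{on }\Gamma_D,\\ \nu\partial_{\boldsymbol n}v-p\boldsymbol n+\frac12\Psi_\delta(v\cdot\boldsymbol n)(v-v_r)=0&\text{on }\Gamma_N.\end{cases}\tag{2.1}$$
The DDN condition is the case $\delta=0$, with $\Psi_0(y)=[y]^-=\max\{0,-y\}$. We set $\Psi_0':=-\mathbf 1_{(-\infty,0)}$. The following assumptions hold throughout.

**(H1)** $\Gamma_N$ is a finite union of disjoint *outlets*, each of which is connected, open in $\partial\Omega$ and contained in a hyperplane.

**(H2)** $f\in L^2(\Omega)^n$, and near each point of $\Gamma_N$ it is the restriction of a real analytic function.

**(H3)** For $0<\delta\le1$ we have $\Psi_\delta\in C^1(\mathbb R)$, $\Psi_0\le\Psi_\delta\le\Psi_0+C\delta$ and $|\Psi_\delta'|\le C$. Moreover, $\Psi'_\delta\to\Psi_0'$ locally uniformly in $\mathbb R\setminus\{0\}$ as $\delta\to0$.

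Both regularizations proposed in [16] satisfy (H3).

A weak solution is a field $v=\mathcal Rg+u$ with $u\in V$ and $\mathcal F_\delta(u,g)=0$ in $V'$, where
$$\langle\mathcal F_\delta(u,g),\varphi\rangle=\int_\Omega\big(\nu\nabla u:\nabla\varphi+(v\cdot\nabla v-f)\cdot\varphi\big)+\frac12\int_{\Gamma_N}\Psi_\delta(v\cdot\boldsymbol n)\,u\cdot\varphi .$$
The pressure is then recovered in $L^2(\Omega)$ [16, Lemma 3.2]. A weak solution with $\delta=0$ is called a *DDN solution*. An outlet is *sealed* if $v\cdot\boldsymbol n\equiv0$ on it.

**Plan of the paper and main results.** Sections 3 and 4 contain auxiliary results. The unique continuation theorem is Theorem 5.1. From it we deduce the main result, Theorem 6.1: on an outlet that is not sealed, the zeros of $v\cdot\boldsymbol n$ are isolated if $n=2$ and lie on countably many Lipschitz curves if $n=3$. Proposition 6.2 gives conditions on the data that exclude sealed outlets. Theorem 7.2 proves that the control-to-state operator is $C^1$ near nondegenerate solutions without sealed outlets. Theorem 7.3 treats small data, and Proposition 7.4 gives the counterexamples. Optimality conditions for the unregularized problem are derived in Sect. 8.

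## 3 Notation and Auxiliary Results

In Sects. 3–5 we work in $\mathbb R^3_+=\{x=(x',x_3):x_3>0\}$. Planar flows are included as flows independent of one tangential variable. Primes denote tangential components and derivatives, $B_r^+=B_r(0)\cap\mathbb R^3_+$, and $\mathbb H=\{\frac12,\frac32,\dots\}$.

The problem
$$-\Delta u+\nabla P=E,\quad\operatorname{div}u=d\quad(x_3>0),\qquad\partial_3u-Pe_3=h\quad(x_3=0)\tag{3.1}$$
is elliptic in the sense of Agmon, Douglis and Nirenberg. We call $h$ the traction. Two standard facts will be used.

**(R1)** [1] Let $D'\Subset D$ be bounded and open in $\overline{\mathbb R^3_+}$, and let $3/2\le q<\infty$. A weak solution of (3.1) in $D$ satisfies
$$\|u\|_{W^{2,q}(D')}+\|P\|_{W^{1,q}(D')}\le C\big(\|E\|_{L^q}+\|d\|_{W^{1,q}}+\|h\|_{W^{1-1/q,q}}+\|u\|_{H^1}+\|P\|_{L^2}\big)$$
whenever the norms on the right, taken over $D$ or its flat boundary, are finite. The analogous higher order estimates hold.

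**(R2)** [14, Sects. 6.7–6.8] Steady Stokes and Navier–Stokes flows with analytic force are analytic in the interior, and up to any open flat boundary portion on which the velocity or the traction vanishes.

By a *local flow* we mean a solution $(v,p)\in W^{2,6}(B_R^+)\times W^{1,6}(B_R^+)$ of the Navier–Stokes equations, with $\nu=1$ and $f$ analytic near $0$, whose boundary values $\phi=v_3$ and $h=\partial_3v-pe_3$ on $x_3=0$ satisfy
$$h\text{ is Lipschitz},\qquad|h|\le M|\phi|,\qquad|\nabla'h|\le M(|\phi|+|\nabla'\phi|)\quad\text{a.e.}\tag{3.2}$$
for some $M$. We always write $\psi=\nabla'\phi$. We say that $\phi$ has *finite order* at $0$ if $\phi=Q+o(|x'|^k)$ for a homogeneous polynomial $Q\not\equiv0$ of some degree $k\ge0$.

**Lemma 3.1** *Near any point of $\Gamma_N$, a DDN solution becomes a local flow after a rigid motion and the substitution $(v,p)\mapsto(v/\nu,p/\nu^2)$.*

*Proof* The reference flow is smooth near the point, and $h$ is the trace of $\frac12\max\{v_3,0\}(v-v_r)$. This function, its gradient and $f-v\cdot\nabla v$ are bounded by $C(1+|v|)(1+|v|+|\nabla v|)$. We can therefore apply (R1) successively with $q=3/2$, $2$ and $6$. Thus $v\in W^{2,6}\subset C^{1,1/2}$, and the formula for $h$ gives (3.2). ∎

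**Lemma 3.2** *Suppose that, for a local flow, $\phi$ does not have finite order at $0$. Then $v$, $\nabla v$ and $p$ have Taylor expansions of every order at $0$, and these solve the equations degree by degree with zero traction. Moreover, $\phi,\psi,h$ and $\nabla'h$ are $O(|x'|^k)$ for every $k$.*

*Proof* We follow the dyadic proof of the Schauder estimates [19]. We claim that for each $a\in\mathbb H$, $a\ge3/2$, there are polynomials $U$ and $\Pi$, of degrees less than $a$ and $a-1$, such that
$$|v-U|+|x||\nabla(v-U)|+|x||p-\Pi|=O(|x|^a).\tag{3.3}$$
For $a=3/2$ this is Sobolev's embedding.

Assume (3.3) for some $a$. Then $U_3(x',0)\equiv0$, since otherwise $\phi$ would have finite order. Hence $\phi,h=O(|x'|^a)$ and $\psi,\nabla'h=O(|x'|^{a-1})$. Also $f-v\cdot\nabla v=f^0+O(|x|^{a-1})$ for a polynomial $f^0$.

For $r=2^{-k}$, let $(v^k,p^k)$ solve the Stokes equations in $B_r^+$ with force $f^0$, zero traction on the flat part, and $v^k=v$ on the curved part. By the energy and inf-sup estimates, the quadratic means of $r^{-1}(v-v^k)$, $\nabla(v-v^k)$ and $p-p^k$ over $B_r^+$ are $O(r^a)$. By (R1) with $q=6$, the same bounds hold pointwise in $B_{r/2}^+$. Consecutive differences solve the homogeneous problem, so
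$$|\nabla^j(v^{k+1}-v^k)|+r|\nabla^{j}(p^{k+1}-p^k)|\le C_jr^{a+1-j}\quad\text{in }B^+_{r/4},\qquad j\ge0.$$
Sum these bounds over $k$. For $j<a+1$, the derivatives $\nabla^jv^k(0)$ converge with error $O(r^{a+1-j})$. For $j=a+3/2$, we get $|\nabla^jv^k|\le Cr^{-1/2}$ in $B_{r/2}^+$. The same holds for $p^k$ with one derivative less. Taylor's formula, used for $r/4\le|x|\le r/2$, now gives (3.3) with $a+1$ in place of $a$.

The new polynomials are limits of Taylor polynomials of smooth solutions with force $f^0$ and zero traction. They therefore solve the equations degree by degree. ∎

**Lemma 3.3** *Let $\gamma\in C^1([3/2,\infty))$ be convex, with $\gamma(m)/m\to\infty$ and $\gamma(m)=O(m\log m)$. Put $L(m)=(\gamma(m)+7\log m)/m$. There are a constant $C_0>0$ and arbitrarily large $\tau\in\mathbb H$ such that*
$$L(m)\le L(\tau)\quad(3/2\le m\le\tau),\qquad\gamma(\tau+1)-2\gamma(\tau)+\gamma(\tau-1)\le C_0/\tau.\tag{3.4}$$

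*Proof* The function $L_1(m)=(\gamma(m)+\sqrt m)/m$ tends to infinity. Hence there are arbitrarily large $T$ with $L_1\le L_1(T)$ on $[3/2,T]$. Since $L_1-L$ is eventually decreasing and $L\to\infty$, we also have $L\le L(T)$ on $[3/2,T]$ when $T$ is large.

The inequality $L_1'(T)\ge0$ reads $T\gamma'(T)-\gamma(T)\ge\sqrt T/2$. As $m\gamma'(m)-\gamma(m)$ is nondecreasing,
$$m^2L'(m)\ge\sqrt T/2-7\log m>0\quad\text{on }[T,T^2].$$
So the first property holds for every $\tau\in[T,T^2]$.

By convexity, $0\le\gamma'(m)\le\gamma(2m)/m\le C\log m$ for large $m$. The sum of the second differences over $\tau\in\mathbb H\cap[T,T^2]$ telescopes and is therefore at most $C\log T$. The sum of $1/\tau$ over the same set is at least $\frac12\log T$. Hence some $\tau$ in this set also has the second property. ∎

## 4 Homogeneous Stokes Flows in a Half-Space

Fix $s\in\mathbb C$ with $\operatorname{Re}s\in\mathbb H$ and $\operatorname{Re}s\ge5/2$, and put
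$$\lambda=|s|,\qquad\eta=1+|\operatorname{Im}s|\le2\lambda .$$
All functions in this section are positively homogeneous, and the equations hold away from the origin. We write $\|\cdot\|$ for the $L^2$ norm on the unit sphere or upper hemisphere, $|\cdot|$ for the $L^2$ norm on the equator, and $\mu$ for surface measure on $\{x_3=0\}$. The constants implied by $\lesssim$ are absolute.

On distributions homogeneous of degree $\sigma$, the Laplacian multiplies the spherical harmonics of order $l$ by $(\sigma-l)(\sigma+l+1)$. It is therefore invertible when $\sigma\notin\mathbb Z$.

**Lemma 4.1** *If $a$ has degree $s$ or $s-1$ and $\Delta a=b+\operatorname{div}c+e\mu$, then*
$$\|\nabla a\|+\lambda^{1/2}|a|\lesssim\eta^{-1}\big(\|b\|+\lambda\|c\|+\lambda^{1/2}|e|\big).$$

*Proof* Let $\|a\|_\pm^2=\sum_l(1+l/\lambda)^{\pm2}\|a^{(l)}\|^2$, where $a^{(l)}$ is the component of order $l$. Treating $l\le4\lambda$ and $l>4\lambda$ separately, we find
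$$|(\sigma-l)(\sigma+l+1)|\gtrsim\lambda\eta(1+l/\lambda)^2,\qquad\sigma\in\{s,s-1\}.$$
Hence $\lambda\|a\|_+\lesssim\eta^{-1}\|\Delta a\|_-$. Moreover $\|\nabla a\|\lesssim\lambda\|a\|_+$ and $|a|^2\lesssim\|a\|\,\|a\|_{H^1(S^2)}\lesssim\lambda\|a\|_+^2$. By duality, $\|\operatorname{div}c\|_-\lesssim\lambda\|c\|$ and $\|e\mu\|_-\lesssim\lambda^{1/2}|e|$. ∎

**Lemma 4.2** *Let $(u,P)$ have degrees $(s,s-1)$, be locally $H^2\times H^1$ in $\overline{\mathbb R^3_+}\setminus\{0\}$, and solve (3.1) with $d=0$. Suppose that $h$ is locally $H^1$ and that $E=N+\nabla\beta$, where $\beta$ is locally $H^1$ and has degree $s-1$. Put $\phi=u_3|_{x_3=0}$, $\psi=\nabla'\phi$ and*
$$\Lambda=\lambda\eta^{-2}\|N\|+\eta^{-1}\|E\|+\lambda^{1/2}\eta^{-2}|\nabla'h| .$$
*Then, with $\omega=\operatorname{curl}u$,*
$$\|\omega\|\lesssim\eta^{-1}\big(\|N\|+\lambda^{-1/2}|\nabla'h|+\lambda^{1/2}|\psi|\big),\tag{4.1}$$
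$$\|\nabla u\|\lesssim\eta^{-1}\big(\lambda\|\omega\|+\lambda^{1/2}|\psi|\big),\tag{4.2}$$
$$\|\omega\|+\|P\|+\lambda^{-1/2}|\psi|+\eta\lambda^{-1}\|\nabla u\|\lesssim\Lambda.\tag{4.3}$$

*Proof* Euler's identity gives $\lambda|h|\lesssim|\nabla'h|$ and $\lambda\|\beta\|\lesssim\|\nabla\beta\|\le\|E\|+\|N\|$.

Extend $P$, $\beta$ and the tangential components of $u,E,N$ evenly in $x_3$, and the normal components oddly. Only $u_3$ jumps across the plane, so $\operatorname{curl}u$ has no singular part. The tangential part of $\omega$ is odd, and $e_3\times\omega=\psi-h'$ on the upper side of the plane. Therefore
$$\operatorname{div}u=2\phi\mu,\qquad\operatorname{curl}\omega+\nabla(P-\beta)=G+2\psi\mu,\qquad G:=N-2h'\mu .$$
Set $\Xi=\Delta^{-1}(2\phi\mu)$ and $q=\beta+\operatorname{div}\Delta^{-1}G$. Both are even, and
$$u=\nabla\Xi-\Delta^{-1}\operatorname{curl}\omega,\qquad\omega=-\operatorname{curl}(\Delta^{-1}G+\nabla'\Xi),\qquad P=q+\Delta'\Xi.\tag{4.4}$$
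Lemma 4.1 gives
$$\|\nabla\nabla'\Xi\|\lesssim\eta^{-1}\lambda^{1/2}|\psi|,\qquad\lambda\|\nabla\Delta^{-1}G\|+\|\nabla\Delta^{-1}\nabla'G\|\lesssim\eta^{-1}\big(\lambda\|N\|+\lambda^{1/2}|\nabla'h|\big),\tag{4.5}$$
and also $\|\nabla\Delta^{-1}\operatorname{curl}\omega\|\lesssim\eta^{-1}\lambda\|\omega\|$. Since $\partial_3^2\Xi=-\Delta'\Xi$ for $x_3>0$, estimates (4.1) and (4.2) follow. We also obtain
$$\lambda\|q\|+\|\nabla'q\|\lesssim\eta\Lambda.\tag{4.6}$$

We now use the normal component of the boundary condition. In $\mathbb R^3_+$, the function $H=\partial_3\Xi$ is harmonic with trace $\phi$, and (4.4) becomes
$$P=q-\partial_3H,\qquad\omega=-\operatorname{curl}\Delta^{-1}G+\operatorname{curl}(He_3).\tag{4.7}$$
The function $H$ is locally $H^2$ up to the plane. By interior estimates for harmonic functions, so is $x_3\partial_3H$. Define
$$w=u_3+\tfrac12(H+x_3\partial_3H).$$
Then $\Delta w=\partial_3q-E_3$ for $x_3>0$, while $w=\frac32\phi$ and $\partial_3w=h_3+q$ on $x_3=0$. With $\varsigma=\operatorname{sgn}x_3$, the even extension of $w$ thus satisfies
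$$\Delta w=\partial_3(\varsigma q)-\varsigma E_3+2h_3\mu .$$
Apply Lemma 4.1 to this equation and to its tangential derivatives. By (4.6), we get $\|\nabla w\|\lesssim\Lambda$ and $\lambda^{1/2}|\nabla'w|\lesssim\lambda\Lambda$. The latter is the bound for $\psi$ in (4.3).

The function $w-\frac32H$ vanishes on the plane, and its odd extension has Laplacian $\partial_3q-E_3$. Lemma 4.1 gives $\|\nabla(w-\frac32H)\|\lesssim\Lambda$, and so $\|\nabla H\|\lesssim\Lambda$. The bounds for $\omega$ and $P$ now follow from (4.5)–(4.7), and the bound for $\nabla u$ follows from (4.2). ∎

Estimate (4.1) bounds $\omega$ by $N$ without losing a power of $\lambda$, but it treats $\psi$ as given. Estimate (4.3) bounds $\psi$ as well, and is free of loss when $\eta^2\gtrsim\lambda$. The next section uses both.

## 5 Unique Continuation for the Normal Velocity

**Theorem 5.1** *For every local flow, $\phi$ either has finite order at $0$ or vanishes in a neighbourhood of $0$.*

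*Proof* Suppose that neither holds. Then Lemma 3.2 applies, and $\psi$ vanishes identically in no neighbourhood of $0$.

**Step 1: Localization.** By the Navier–Stokes scaling, we may assume that $R=3$ and that $f=\sum_jf_j$ in $B_1$, where the $f_j$ are homogeneous polynomials of degree $j$ with $\sum_j\sup_{B_1}|f_j|<\infty$. Write $v=\operatorname{curl}\mathcal A$ with $\mathcal A\in W^{3,6}(B_3^+)$, which is possible on a convex domain [6]. Take $\zeta\in C_c^\infty(B_2)$ with $\zeta=1$ on $B_1$, and set $u=\operatorname{curl}(\zeta\mathcal A)$ and $P=\zeta p$.

This pair solves (3.1) in $\mathbb R^3_+$ with $d=0$ and $E=F-u\cdot\nabla u$, where $F\in L^6$ has compact support and equals $f$ in $B_1^+$. From now on $\phi,\psi,h,\omega$ refer to $(u,P)$. The traction $h$ is Lipschitz, has compact support, and satisfies (3.2) in the unit disc.

For $0<\rho\le\frac12$ we shall also use the dilated pair $(u(\rho x),\rho P(\rho x))$. Keeping the same letters for it, we have $E=N+\nabla\beta$, where
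$$E=\rho^2F(\rho\,\cdot)-\rho\,u\cdot\nabla u,\qquad N=\rho^2F(\rho\,\cdot)+\rho\,u\times\omega,\qquad\beta=-\tfrac\rho2|u|^2.$$

**Step 2: Weighted norms and linear estimates.** If $a$ has the Taylor expansion $\sum_ja_j$ into homogeneous polynomials, put $R_ma=a-\sum_{j<m}a_j$. For $m\in\mathbb H$, and for functions on the half-space and on the plane respectively, define
$$\|a\|_m=\big\||x|^{-m-3/2}R_ma\big\|_{L^2(\mathbb R^3_+)},\qquad|a|_m=\big\||x'|^{-m-1}R_ma\big\|_{L^2(\mathbb R^2)} .$$
For the functions used below, $R_ma$ is $O(|x|^{m+1/2})$ at the origin and $O(|x|^{m-1/2})$ at infinity, so these norms are finite. For $s=m+i\xi$, the Mellin transform
$$\hat a(s)(x)=\int_0^\infty r^{-s}(R_ma)(rx)\,\frac{dr}r$$
is homogeneous of degree $s$. Plancherel's theorem gives $\|a\|_m^2=\frac1{2\pi}\int\|\hat a(m+i\xi)\|^2d\xi$, and likewise for $|a|_m$.

Given $\theta>0$ and $\tau\in\mathbb H$, a star on a norm means that this integral is restricted to $|\xi|\ge\theta\sqrt\tau$. Euler's identity gives Hardy's inequality $m\|a\|_m\le\|\nabla a\|_{m-1}$. It also holds with stars, and on the plane.

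We use the quantities
$$\begin{aligned}A(m)&=|\psi|_{m-1},& W(m)&=\sup|x|^{-m}|R_mu|,\\ X(m)&=\|\omega\|_{m-1}+m^{-1}\|\nabla u\|_{m-1},&Y(m)&=\|\omega\|^*_{m-1}+m^{-1/2}\big(\|\nabla u\|^*_{m-1}+|\psi|^*_{m-1}\big).\end{aligned}$$
Here $m\ge1/2$ for $W$, and $m\ge3/2$ for the others. Dilation multiplies each of them by $\rho^m$, and $Y(m)\le m^{1/2}X(m)+A(m)$. For $m\ge11/2$, the data are measured by
$$\begin{aligned}D(m)&=\|N\|_{m-2}+m^{-1}\|E\|_{m-2}+m^{-1/2}|\nabla'h|_{m-2},\\D^*(m)&=\|N\|^*_{m-2}+m^{-1/2}\|E\|^*_{m-2}+m^{-1/2}|\nabla'h|_{m-2}.\end{aligned}$$
We claim that, with an absolute constant $C_1$,
$$X(m)\le C_1\big(D(m)+m^{1/2}A(m)\big),\tag{5.1}$$
$$A(m)+W(m)\le C_1m^3D(m),\tag{5.2}$$
$$Y(m)\le C_\theta D^*(m)\qquad\text{if }m\le\tau.\tag{5.3}$$

By Lemma 3.2, the pair $(R_mu,R_{m-1}P)$ solves (3.1) with data $(R_{m-2}E,0,h)$. By (R1) on dyadic half-annuli, its Mellin transform converges locally in $H^2\times H^1$. Hence Lemma 4.2 applies to $(\hat u(s),\hat P(s-1))$, and we may square its estimates and integrate in $\xi$.

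Since $m\le\lambda\le m\eta$, estimates (4.1) and (4.2) give (5.1), while (4.3) gives
$$A(m)\lesssim m^{3/2}D(m),\qquad\|P\|_{m-1}+\|\nabla u\|_{m-1}\lesssim m^2D(m).$$
Next, apply (R1) with $q=2$ to $|x|^{-m}(R_mu,R_{m-1}P)$ on dyadic half-annuli, and use $H^2\subset L^\infty$. Each derivative of the weight costs a factor $Cm/|x|$. With Hardy's inequality we obtain
$$W(m)\lesssim\|E\|_{m-2}+|\nabla'h|_{m-2}+m\|\nabla u\|_{m-1}+m\|P\|_{m-1}.$$
This proves (5.2).

Finally, if $|\xi|\ge\theta\sqrt\tau$ and $m\le\tau$, then $\lambda^{1/2}\le C_\theta\eta$ and $\lambda/\eta\le C_\theta m^{1/2}$. For the transforms, (4.3) then yields
$$m^{1/2}\|\hat\omega\|+\|\nabla\hat u\|+|\hat\psi|\le C_\theta\lambda^{1/2}\Lambda\le C_\theta\big(m^{1/2}\|\hat N\|+\|\hat E\|+|\nabla'\hat h|\big),$$
which gives (5.3).

**Step 3: The nonlinear terms.** From here on, constants may depend on the undilated pair, but not on $m$, $\rho$ or $\tau$.

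Before dilation, $\|F\|_{m-2}\le C$ by the summability of the $f_j$. Also $|\nabla'h|_{m-2}\le C(A(m-1)+1)$, by (3.2) and Hardy's inequality. After dilation, these bounds become $C\rho^m$ and $C\rho A(m-1)+C\rho^m$.

For integers $j\ge0$ let $z_j=\sup|x|^{-j}|R_ju|$. Then $z_0=\|u\|_\infty$ does not depend on $\rho$. For $j\geq1$ we have $R_ju=R_{j-1/2}u=u_j+R_{j+1/2}u$. This bounds $u_j$ on the unit sphere. Using the first expression for $|x|\ge1$ and the second for $|x|\le1$, we get
$$z_j\le2W(j-\tfrac12)+2W(j+\tfrac12).\tag{5.4}$$
On the unit sphere $|u_j|\le z_j$, and Bernstein's inequality gives $|\nabla u_j|\le Cjz_j$.

Let $b$ be $\omega$ or $\nabla u$, and let $k=\lfloor m/2\rfloor$. Any bilinear product $ub$ satisfies
$$R_{m-2}(ub)=\sum_{j<k}u_j\,R_{m-2-j}b+R_ku\,R_{m-2-k}b+\sum_{1\le j<m-1-k}(R_{m-1-j}u)\,b_{j-1}.$$
In the last sum $j\le k$, and $|b_{j-1}|\le Cjz_j$ on the unit sphere. Multiplication by a homogeneous polynomial shifts $s$ by an integer and leaves $\xi$ unchanged. Both sums can therefore be estimated in starred as well as unstarred norms. For the middle term we always use the unstarred norm. This gives
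$$D(m)\le C\rho\Big[\sum_{j=0}^k(1+j)z_jX(m-1-j)+m^{-1/2}A(m-1)\Big]+C\rho^m,\tag{5.5}$$
$$D^*(m)\le C\rho\Big[\sum_{j=0}^k(1+j)z_jY(m-1-j)+m^{1/2}z_kX(m-1-k)+m^{-1/2}A(m-1)\Big]+C\rho^m.\tag{5.6}$$
By (5.4), the right-hand sides involve only indices smaller than $m$.

**Step 4: A rough bound and the choice of $\tau$.** Let $\tau\in\mathbb H$ be large, and dilate with $\rho=\tau^{-7}$. We claim that $A(m),W(m),X(m)\le1$ for all $m\le\tau$. For $m\le9/2$ this holds because $\rho$ is small. If it holds below $m$, then (5.5) gives $D(m)\le C\rho m^2$. By (5.2) and (5.1), the three quantities are then at most $C\rho m^6\le1$.

Thus the undilated function satisfies $A(\tau)\le\tau^{7\tau}$ for all large $\tau\in\mathbb H$. For that function,
$$\gamma(m):=\log A(m)=\tfrac12\log\int_{\mathbb R^2}|x'|^{-2m}|\psi|^2\,dx'$$
is defined for all real $m\ge3/2$, and it is smooth and convex. We have just shown that $\gamma(m)\le Cm\log m$ for large $m$. Moreover $\gamma(m)/m\to\infty$, because $\psi$ vanishes identically in no neighbourhood of $0$.

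Take $C_0$ and $\tau$ from Lemma 3.3, put $\theta=1/(4\sqrt{C_0})$, and now dilate with $\rho=e^{-L(\tau)}$. Then $\rho\to0$ as $\tau\to\infty$, and the dilated function satisfies
$$A(m)\le m^{-7}\quad(3/2\le m\le\tau),\qquad A(\tau)=\tau^{-7}.\tag{5.7}$$

**Step 5: High frequencies carry little of $\psi$.** We claim that, if $\tau$ is large, then for all $m\le\tau$
$$X(m)\le2C_1m^{-13/2},\qquad W(m)\le m^{-3},\qquad Y(m)\le\rho^{1/2}m^{-15/2}.\tag{5.8}$$
For $m\le9/2$, the left-hand sides are $O(\rho^m)$ uniformly in $\tau$, and the claim holds.

Assume (5.8) below $m$. By (5.4), $(1+j)z_j\le C(1+j)^{-2}$ for $j\le k$, and these bounds are summable. For such $j$ we have $m-1-j\ge m/4$. Also $\rho^m\le C\rho m^{-8}$. Hence (5.5)–(5.7) give
$$D(m)\le C\rho\,m^{-13/2},\qquad D^*(m)\le C\rho\,\big(m^{-15/2}+m^{-9}\big).$$
For small $\rho$, estimates (5.1)–(5.3) now give (5.8) at $m$.

Taking $m=\tau$ in (5.8) and using (5.7), we find
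$$|\psi|^*_{\tau-1}\le\rho^{1/2}A(\tau).\tag{5.9}$$

**Step 6: High frequencies carry at least half of $\psi$.** The function $\Theta(t)=e^{-(\tau-1)t}\psi(e^t\,\cdot)/A(\tau)$ has norm one in $L^2(\mathbb R;L^2(S^1))$. Let $t_0$ and $\sigma^2$ be the mean and variance of the probability density $|\Theta(t)|^2$. Dilation does not change the second difference of $\log A$. So (3.4) gives
$$1+4\sigma^2\le\iint\cosh\big(2(t-t')\big)|\Theta(t)|^2|\Theta(t')|^2\,dt\,dt'=\frac{A(\tau+1)^2A(\tau-1)^2}{A(\tau)^4}\le e^{2C_0/\tau}.$$
Hence $\sigma^2\le C_0/\tau$ for large $\tau$.

The Cauchy–Schwarz inequality with weight $1+(t-t_0)^2/\sigma^2$ gives Carlson's bound $\big(\int|\Theta|\,dt\big)^2\le2\pi\sigma$. This bounds the square of the Fourier transform of $\Theta$ pointwise. The frequencies $|\xi|<\theta\sqrt\tau$ therefore contribute at most $2\theta\sqrt\tau\,\sigma\le\frac12$ to the squared norm of $\Theta$. In other words,
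$$\big(|\psi|^*_{\tau-1}\big)^2\ge\tfrac12A(\tau)^2 .$$
This contradicts (5.9) as soon as $\rho<\frac12$. ∎

## 6 The Nodal Set on the Outlets

**Theorem 6.1** *Assume (H1) and (H2). Let $v$ be any DDN solution, and let $\Sigma$ be an outlet that is not sealed. Then $v\cdot\boldsymbol n$ has finite order at every point of $\Sigma$. Its zeros are isolated in $\Sigma$ if $n=2$, and are contained in countably many Lipschitz curves if $n=3$. In particular, they form a set of surface measure zero.*

*Proof* Let $O$ be the interior, relative to $\Sigma$, of the zero set. By Lemma 3.1 and Theorem 5.1, $v\cdot\boldsymbol n$ has finite order at every point of $\Sigma\setminus O$.

Suppose that $O\ne\emptyset$. Since $\Sigma$ is connected and $O\ne\Sigma$, some open disc in $O$ (an interval, if $n=2$) has a boundary point in $\Sigma\setminus O$. The leading polynomial at that point vanishes on a half-plane (a half-line), which is impossible. Hence $O=\emptyset$.

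For $n=2$, zeros of finite order are isolated. For $n=3$, choose at each zero a direction in which the leading polynomial does not vanish. A short open double cone around this direction, with vertex at the zero, contains no zeros. Its axis, aperture and length can be taken from a fixed countable set. The zero set thus splits into countably many pieces, each with a common cone and with diameter less than the length of that cone. Each piece lies on a Lipschitz graph. ∎

We shall need a description of sealed outlets in the plane. Let $f=0$, let the outlet lie in $\{x_2=0\}$, and write $v=(\partial_2\chi,-\partial_1\chi)$ locally. The vorticity equation is
$$\nu\Delta^2\chi=v\cdot\nabla\Delta\chi.\tag{6.1}$$
On a sealed outlet, $v_2=0$, $\partial_2v_1=0$ and $p=\nu\partial_2v_2$. Differentiate the last identity in $x_1$ and use the first momentum equation. Up to additive constants in $\chi$ and $p$, the three conditions are then equivalent to
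$$\chi=0,\quad\partial_2\chi=a,\quad\partial_2^2\chi=0,\quad\partial_2^3\chi=-2a''+\nu^{-1}aa'\qquad\text{on }x_2=0,\tag{6.2}$$
where $a(x_1)$ is the tangential velocity.

**Proposition 6.2** *Let $v$ be any DDN solution.*

*(i) If there is only one outlet and $\int_{\Gamma_D}g\cdot\boldsymbol n\ne0$, then it is not sealed.*

*(ii) Let $n=2$ and $f=0$. Suppose that an outlet meets, at an interior right angle, a segment of $\Gamma_D$ on which $g=0$. If this outlet is sealed, then $v\equiv0$.*

*Proof* Part (i) follows from the divergence theorem.

For (ii), let $\Omega$ coincide with the first quadrant near the corner, with the outlet on $x_2=0$. Extend $v_1$ and $p$ evenly in $x_2$, and $v_2$ oddly. This gives a weak solution in a half-disc which vanishes on $x_1=0$. By (R2), $\chi$ is analytic at the origin. It satisfies (6.2), and $\chi=\partial_1\chi=0$ on $x_1=0$.

Suppose that $\chi\not\equiv0$, and let $\chi^0$ be its lowest homogeneous part, of degree $k+1\ge2$. The quadratic terms in (6.1) and (6.2) are of higher order. Hence $\chi^0$ is biharmonic, with Cauchy data $(0,cx_1^k,0,-2(cx_1^k)'')$ for some $c$. These data determine it:
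$$\chi^0=\frac c2\Big(\frac{\operatorname{Im}(x_1+ix_2)^{k+1}}{k+1}+x_2\operatorname{Re}(x_1+ix_2)^k\Big).$$
The conditions on $x_1=0$ give
$$0=\chi^0(0,1)=\frac c2\,\frac{k+2}{k+1}\operatorname{Re}i^k,\qquad0=\partial_1\chi^0(0,1)=\frac c2(k+1)\operatorname{Im}i^k .$$
So $c=0$, a contradiction. Thus $v$ vanishes near the corner, and by analyticity it vanishes in $\Omega$. ∎

## 7 Differentiability of the Control-to-State Operator

For $0\le\delta\le1$, $v=\mathcal Rg+u$ and $w=\mathcal Rk+\vartheta$, define a bounded linear operator $\mathcal F'_\delta(u,g):V\times T_D\to V'$ by
$$\begin{aligned}\langle\mathcal F_\delta'(u,g)(\vartheta,k),\varphi\rangle={}&\int_\Omega\big(\nu\nabla\vartheta:\nabla\varphi+(v\cdot\nabla w+w\cdot\nabla v)\cdot\varphi\big)\\&+\frac12\int_{\Gamma_N}\big(\Psi_\delta(v\cdot\boldsymbol n)\vartheta+\Psi'_\delta(v\cdot\boldsymbol n)(w\cdot\boldsymbol n)u\big)\cdot\varphi .\end{aligned}$$
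Its two parts are denoted by $\partial_u\mathcal F_\delta$ and $\partial_g\mathcal F_\delta$. A DDN solution is *nondegenerate* if $\partial_u\mathcal F_0(u,g)$ is invertible. For all $\delta\in[0,1]$ and $y_0,y_1\in V\times T_D$, we have in the weak sense
$$\mathcal F_\delta(y_1)-\mathcal F_\delta(y_0)=\int_0^1\mathcal F'_\delta\big(y_0+t(y_1-y_0)\big)(y_1-y_0)\,dt.\tag{7.1}$$

**Lemma 7.1** *Suppose that*
$$u=0\quad\text{a.e. on }\mathcal Z:=\{x\in\Gamma_N:v\cdot\boldsymbol n=0\}.\tag{7.2}$$
*Then $(\delta,\tilde u,\tilde g)\mapsto\mathcal F'_\delta(\tilde u,\tilde g)$ is continuous in operator norm at $(0,u,g)$, and $\mathcal F_0$ is Fréchet differentiable at $(u,g)$.*

*Proof* Let $(\delta_j,u_j,g_j)\to(0,u,g)$. The traces converge in $L^4(\Gamma_N)$ and, along a subsequence, almost everywhere. By (H3), (7.2) and dominated convergence, $\Psi'_{\delta_j}(v_j\cdot\boldsymbol n)u_j\to\Psi'_0(v\cdot\boldsymbol n)u$ in $L^2(\Gamma_N)$. By Hölder's inequality, the last term of $\mathcal F'_{\delta_j}$ converges in operator norm. The other terms clearly do so. Differentiability follows from (7.1). ∎

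The same argument shows that $\mathcal F_\delta$ is $C^1$ for $\delta>0$.

**Theorem 7.2** *Assume (H1)–(H3). Let $v_0$ be a nondegenerate DDN solution without sealed outlets, corresponding to a control $g_0$ of any size. There are a neighbourhood $\mathcal O$ of $g_0$ and $\delta_0>0$ such that, for $g\in\mathcal O$ and $0\le\delta\le\delta_0$, problem (2.1) has exactly one solution $\mathcal S_\delta(g)$ in a fixed neighbourhood of $v_0$. Moreover:*

*(i) $\mathcal S_0:\mathcal O\to H^1(\Omega)^n$ is continuously Fréchet differentiable, and for $0\le\delta\le\delta_0$*
$$\mathcal S'_\delta(g)=\mathcal R-(\partial_u\mathcal F_\delta)^{-1}\partial_g\mathcal F_\delta;\tag{7.3}$$

*(ii) $\|\mathcal S_\delta(g)-\mathcal S_0(g)\|_{H^1}\le C\delta$, and $\mathcal S'_\delta(g_\delta)\to\mathcal S_0'(g)$ in operator norm whenever $\delta\to0$ and $g_\delta\to g\in\mathcal O$.*

*Proof* By Theorem 6.1, condition (7.2) holds for $v_0=\mathcal Rg_0+u_0$. Let $\mathcal L=\partial_u\mathcal F_0(u_0,g_0)$. By Lemma 7.1 and (7.1), the map $u\mapsto u-\mathcal L^{-1}\mathcal F_\delta(u,g)$ is a uniform contraction of a small ball around $u_0$ when $(\delta,g)$ is near $(0,g_0)$. Its fixed point is Lipschitz in $g$. By (H3), it differs by $O(\delta)$ from the fixed point for $\delta=0$.

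Having no sealed outlet is an open condition in $H^1(\Omega)^n$. After shrinking $\mathcal O$, Theorem 6.1 therefore gives (7.2) for every $\mathcal S_0(g)$, $g\in\mathcal O$. Expanding $\mathcal F_\delta=0$ along the Lipschitz branch proves Fréchet differentiability and (7.3). The continuity statements follow from (7.3) and Lemma 7.1. ∎

For small data, nondegeneracy is automatic. Test the equation with $u$ and use $\Psi_\delta\ge[\,\cdot\,]^-$. This gives
$$\nu\|u\|_V\le C(\|u\|_V+\|g\|_{T_D})\|g\|_{T_D}+C\|f\|_2 .$$
Let $\varepsilon_0>0$ be small, and suppose that $\|f\|_2<\varepsilon_0$ and $g\in\mathcal U:=\{\|g\|_{T_D}<\varepsilon_0\}$. Then Galerkin's method yields a solution, every solution satisfies $\|u\|_V\le C\varepsilon_0$, and $\partial_u\mathcal F_\delta$ is uniformly coercive on that ball. By (7.1), the solution $\mathcal S_\delta(g)$ is unique, and
$$\|u_1-u_2\|_V\le C\max_{i=1,2}\big(\|u_i\|_V+\|g_i\|_{T_D}\big)\|g_1-g_2\|_{T_D}.\tag{7.4}$$

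**Theorem 7.3** *Assume (H1), (H2) and $\|f\|_2<\varepsilon_0$.*

*(i) Suppose that there is one outlet. Then $\mathcal S_0$ is $C^1$ on $\{g\in\mathcal U:\int_{\Gamma_D}g\cdot\boldsymbol n\ne0\}$. It fails to be Gâteaux differentiable at $g\in\mathcal U$ if and only if the outlet is sealed and $v\not\equiv v_r$ on it. At all other points of $\mathcal U$ it is Fréchet differentiable.*

*(ii) Let $n=2$ and $f=0$. Suppose that each outlet meets a fixed segment of $\Gamma_D$ at an interior right angle, and let $T_0\subset T_D$ be the subspace of controls that vanish on these segments. Then the restriction of $\mathcal S_0$ to $\mathcal U\cap T_0$ is $C^1$.*

*Proof* By Lemma 7.1 and (7.4), $\mathcal S_0$ is Fréchet differentiable wherever (7.2) holds, and its derivative (7.3) is continuous on that set of controls. By Theorem 6.1 and Proposition 6.2, this proves the positive assertions in (i). It also proves (ii), because $v\equiv0$ implies $u=0$.

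For the converse in (i), we compare opposite directions, as in [5]. Suppose that $\mathcal S_0$ is Gâteaux differentiable at $g$, and write $\mathcal S_0'(g)k=w=\mathcal Rk+\vartheta$. One-sided differentiation of the equation in the directions $\pm k$ gives
$$\pm\langle\mathcal F_0'(u,g)(\vartheta,k),\varphi\rangle+\frac12\int_{\mathcal Z}[\pm w\cdot\boldsymbol n]^-\,u\cdot\varphi=0\qquad(\varphi\in V).$$
Adding the two identities and taking $\varphi=u$, we obtain
$$\int_{\mathcal Z}|w\cdot\boldsymbol n|\,|u|^2=0.\tag{7.5}$$
This step does not use (H2).

If the outlet is sealed, then $\mathcal Z=\Gamma_N$ and both $v$ and $v_r$ have zero traction there. By (R2), $u$ is analytic on $\Gamma_N$. If $u\not\equiv0$ on $\Gamma_N$, then (7.5) forces $w\cdot\boldsymbol n=0$ there. This is impossible when $k$ has nonzero flux. ∎

**Proposition 7.4** *There is a rectangle $\Omega=(0,1)\times(0,\ell)$, with $\Gamma_N=(0,1)\times\{0\}$, in which $\mathcal S_0$ fails to be Gâteaux differentiable for arbitrarily small data of each of the following kinds:*

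*(i) $f=0$, and $g$ has zero flux;*

*(ii) $f\in C^\infty(\overline\Omega)^2$ violates (H2), and $g$ has nonzero flux.*

*Proof* (i) Take $a=\epsilon x_1(1-x_1)$, and solve (6.1), (6.2) by the Cauchy–Kovalevskaya theorem, with $\epsilon$ as an additional variable. For some $\ell>0$, the solution is analytic in $(x,\epsilon)$ near $\overline\Omega\times\{0\}$, and it vanishes for $\epsilon=0$. Its velocity vanishes at the endpoints of $\Gamma_N$. Hence $g=v|_{\Gamma_D}$ belongs to $T_D$ and is $O(\epsilon)$. For small $\epsilon\neq0$ we thus have $v=\mathcal S_0(g)$, and the outlet is sealed.

Suppose that $v_r=v$ on $\Gamma_N$. The stream function of $v_r$ is then biharmonic and has the data (6.2) without the quadratic term. So it equals $x_2a-\frac13x_2^3a''$, and
$$(v-v_r)_2(0,x_2)=-\frac{(aa')'(0)}{6\nu}x_2^3+O(x_2^4)=-\frac{\epsilon^2}{6\nu}x_2^3+O(x_2^4).$$
This contradicts $v=v_r$ on $\Gamma_D$. Theorem 7.3(i) now applies.

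(ii) Take $b\in C_c^\infty(0,1)$ with $b\ge0$ and $b\not\equiv0$. Then $v=-\epsilon b(x_1)e_2$, $p=0$ is a DDN solution for $\epsilon>0$, with $f=\epsilon\nu b''e_2$ and $g=\epsilon k$, where $k=-be_2|_{\Gamma_D}$. The set $\mathcal Z=\{b=0\}$ has positive measure.

The function $\mathcal Rk\cdot\boldsymbol n$ is analytic on $\Gamma_N$ and has nonzero mean, so it is nonzero almost everywhere. Since $u=-\epsilon\mathcal Rk$ on $\mathcal Z$, differentiability would imply $w\cdot\boldsymbol n=0$ on $\mathcal Z$, by (7.5). But (7.4) gives $\|w-\mathcal Rk\|_{H^1}\le C\epsilon$. This is a contradiction for small $\epsilon$. ∎

## 8 Adjoint System and First Order Optimality Conditions

Given $v_\Omega\in L^2(\Omega)^n$ and $\alpha\ge0$, consider the tracking functional of [16],
$$J_\delta(g)=\tfrac12\|\mathcal S_\delta(g)-v_\Omega\|_2^2+\tfrac\alpha2\|g\|_{T_D}^2 ,$$
on a convex set $\mathcal U_{ad}\subset T_D$. For a nondegenerate DDN solution, there is a unique $z\in V$ such that
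$$\langle\partial_u\mathcal F_0(u,g)\varphi,z\rangle=\int_\Omega(v-v_\Omega)\cdot\varphi\qquad(\varphi\in V).\tag{8.1}$$
With $(\nabla v)_{ij}=\partial_iv_j$, the strong form of (8.1) is
$$\begin{cases}-\nu\Delta z-v\cdot\nabla z+(\nabla v)z+\nabla\pi=v-v_\Omega,\quad\operatorname{div}z=0&\text{in }\Omega,\\z=0&\text{on }\Gamma_D,\\\nu\partial_{\boldsymbol n}z-\pi\boldsymbol n+\big(v\cdot\boldsymbol n+\frac12[v\cdot\boldsymbol n]^-\big)z=\frac12\mathbf 1_{\{v\cdot\boldsymbol n<0\}}\big((v-v_r)\cdot z\big)\boldsymbol n&\text{on }\Gamma_N.\end{cases}$$

**Corollary 8.1** *In the setting of Theorem 7.2, $J_0\in C^1(\mathcal O)$ and*
$$J_0'(g)k=\int_\Omega(v-v_\Omega)\cdot\mathcal Rk-\langle\partial_g\mathcal F_0(u,g)k,z\rangle+\alpha(g,k)_{T_D}.$$
*Let $\hat g\in\mathcal O\cap\mathcal U_{ad}$ be a local minimizer of $J_0$ on $\mathcal U_{ad}$, or a strong limit, as $\delta\to0$, of stationary points of $J_\delta$ on $\mathcal U_{ad}$. Then $J_0'(\hat g)(g-\hat g)\ge0$ for all $g\in\mathcal U_{ad}$.*

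*Proof* The formula follows from (7.3), on taking $\varphi=\mathcal S_0'(g)k-\mathcal Rk$ in (8.1). For minimizers, the inequality follows from the convexity of $\mathcal U_{ad}$. For limits of stationary points, pass to the limit in $J_\delta'(g_\delta)(g-g_\delta)\ge0$ by Theorem 7.2(ii). ∎

The adjoint system contains only the indicator function of the backflow region. No undetermined multiplier on $\{v\cdot\boldsymbol n=0\}$ appears, and the limit does not depend on the choice of $\Psi_\delta$.

## 9 Conclusions

For flat outlets and a force that is analytic near them, the normal velocity of a DDN solution cannot vanish on a set of positive measure in an outlet without vanishing on all of it. Near a nondegenerate solution without sealed outlets, the regularization is therefore not needed to obtain a continuous gradient and a classical optimality system. For small data, this applies to a single outlet with nonzero flux. It also applies to unforced planar flows, other than rest, whose outlets meet no-slip walls at right angles, as in the open cavity geometry of [16].

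The reflection in Lemma 4.2 uses flatness, and we have not treated curved outlets. Our results do not exclude an accumulation of zeros at the edge of an outlet. We also do not know whether Proposition 6.2(ii) has an analogue for three-dimensional pipes.

## References

1. Agmon, S., Douglis, A., Nirenberg, L.: Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. Commun. Pure Appl. Math. **17**, 35–92 (1964)
2. Boulakia, M., Egloffe, A.-C., Grandmont, C.: Stability estimates for a Robin coefficient in the two-dimensional Stokes system. Math. Control Relat. Fields **3**, 21–49 (2013)
3. Braack, M., Mucha, P.B.: Directional do-nothing condition for the Navier–Stokes equations. J. Comput. Math. **32**, 507–521 (2014)
4. Bruneau, C.-H., Fabrie, P.: New efficient boundary conditions for incompressible Navier–Stokes equations: a well-posedness result. RAIRO Modél. Math. Anal. Numér. **30**, 815–840 (1996)
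5. Christof, C., Clason, C., Meyer, C., Walther, S.: Optimal control of a non-smooth semilinear elliptic equation. Math. Control Relat. Fields **8**, 247–276 (2018)
6. Costabel, M., McIntosh, A.: On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. Math. Z. **265**, 297–320 (2010)
7. Edrei, A.: Sums of deficiencies of meromorphic functions. J. Anal. Math. **14**, 79–107 (1965)
8. Fabre, C., Lebeau, G.: Prolongement unique des solutions de l'équation de Stokes. Commun. Partial Differ. Equ. **21**, 573–596 (1996)
9. Fall, M.M., Felli, V.: Unique continuation property and local asymptotics of solutions to fractional elliptic equations. Commun. Partial Differ. Equ. **39**, 354–397 (2014)
10. Falocchi, A., Silvestre, A.L., Sperone, G.: On the stationary Navier–Stokes equations in distorted pipes under energy-stable outflow boundary conditions. arXiv:2506.07331 (2025)
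11. Jerison, D., Kenig, C.E.: Unique continuation and absence of positive eigenvalues for Schrödinger operators. Ann. Math. **121**, 463–494 (1985)
12. Kondrat'ev, V.A.: Boundary value problems for elliptic equations in domains with conical or angular points. Trudy Moskov. Mat. Obshch. **16**, 209–292 (1967)
13. Lin, C.-L., Uhlmann, G., Wang, J.-N.: Optimal three-ball inequalities and quantitative uniqueness for the Stokes system. Discrete Contin. Dyn. Syst. **28**, 1273–1290 (2010)
14. Morrey, C.B.: Multiple Integrals in the Calculus of Variations. Springer, Berlin (1966)
15. Nogueira, P., Silvestre, A.L.: Navier–Stokes equations with regularized directional boundary condition. In: Nonlinear Differential Equations and Applications. CIM Series in Mathematical Sciences. Springer, Cham (2024)
16. Nogueira, P., Silvestre, A.L., Tiago, J.: Steady Navier–Stokes equations with regularized directional do-nothing boundary condition: optimal boundary control for a velocity tracking problem. Appl. Math. Optim. **91**, 24 (2025)
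17. Regbaoui, R.: Strong unique continuation for Stokes equations. Commun. Partial Differ. Equ. **24**, 1891–1902 (1999)
18. Rüland, A.: Unique continuation for fractional Schrödinger equations with rough potentials. Commun. Partial Differ. Equ. **40**, 77–114 (2015)
19. Wang, X.-J.: Schauder estimates for elliptic and parabolic equations. Chin. Ann. Math. Ser. B **27**, 637–642 (2006)
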